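# Truthful Unification via Fractional Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximation algorithm often splits its input into parts and serves only one of them. When the input comes from strategic agents, the choice of the part must preserve monotonicity. Azar and Gamzu showed how to make this choice for packing integer programs with choices, provided that each agent has one private value and the agents are partitioned independently of their values. Their analysis tracks two parameters for each part, an approximation ratio and an integrality gap.

This paper tracks a single parameter, the ratio to the fractional optimum, with the following results:

1. We prove the unification theorem, for the same algorithm and with the same guarantee, in a few lines and from a weaker hypothesis. The proof streamlines the original argument and keeps its selection rule.
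2. We give self-contained greedy proofs of its two main applications, with only the values private. We obtain monotone deterministic algorithms with ratio $O(\ln\ln m)$ for *bandwidth allocation* in unit-capacity trees with $m$ edges, and with ratio $6$ for *multiple knapsack on bipartite graphs* with unit capacities.

## 1 Introduction

For agents whose only private information is the value of being served, truthfulness comes down to *monotonicity*: a chosen agent must remain chosen after raising its value. This property is fragile. If we run several monotone algorithms and keep the most valuable outcome, a higher bid may worsen the outcome that contains the bidder, and another outcome may take its place.

Azar and Gamzu [2] overcame this difficulty by comparing scaled fractional optima instead of outcomes. Their main theorem [2, Theorem 3.2] concerns a value-independent partition of the agents into $k$ parts. It states that if part $i$ has a monotone deterministic $c_i$-approximation algorithm and integrality gap $g_i$, then their algorithm MAX-Select is a monotone deterministic $\sum_i c_i g_i$-approximation.

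Their analysis passes from the fractional optimum of a part to its integral optimum, and from there to the value of the algorithm. Accordingly, each application has to bound two ratios for every part. We observe that the intermediate quantity is never needed.

### 1.1 Our results

**The unification theorem.** We assume only that the algorithm for part $i$ recovers a $1/w_i$ share of the fractional optimum of that part. We show that the unified algorithm then recovers a $1/\sum_i w_i$ share of the overall fractional optimum. The theorem of [2] is the case $w_i=c_ig_i$.

The original proof is already short, and it is the only one we know of. For this theorem taken alone, our simplification is modest: there are fewer steps and the hypothesis is weaker, but the selection rule and the reason for its monotonicity are those of [2]. The larger savings come in the two applications. The proof is given in Section 3.

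**Bandwidth allocation in tree networks.** The $O(\ln\ln m)$ guarantee for unit-capacity trees [2, Theorem 4.4] was derived from five ingredients: an exact algorithm for weighted edge-disjoint paths in trees [13], a path coloring bound, the integrality gap theorem of Chekuri, Mydlarz and Shepherd [6], a gap bound based on randomized rounding [12], and an unsplittable flow algorithm [4]. We replace the first four by a single greedy pass, and prove the required case of the fifth directly. The resulting ratio is at most $18\log_2\log_2(2m)+58$. See Section 4.

**Multiple knapsack on bipartite graphs.** The $11$-approximation of [2, Theorem 5.5] uses a greedy algorithm for narrow items, and weighted matching and total unimodularity for wide items. We show that the greedy algorithm and its analysis cover both kinds of items, which gives ratio $6$. See Section 5.

### 1.2 Related work

Mu'alem and Nisan [11] showed that taking the best of several outcomes preserves monotonicity when the algorithms are also *bitonic*. Blumrosen [3] characterized the incentive compatibility of such best-outcome rules. Aggarwal and Hartline [1] studied *composable* algorithms, whose outcome does not change when a winner raises its bid. The choice of the part in Section 3 has this property, and so does the first algorithm of Section 4. Guarantees relative to the fractional optimum are standard, and they underlie the randomized mechanisms of Lavi and Swamy [9].

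Our greedy algorithms are built from known ideas. Evicting conflicting elements in favor of a sufficiently more valuable newcomer is the rule of Erlebach and Spieksma [7] for intervals, and of Feigenbaum et al. [8] for matchings. Ordering tree paths by depth and charging conflicts to two edges is a familiar device, used for example in [10] and [2]. We combine these two ideas, and verify monotonicity and a fractional guarantee. The algorithm for narrow demands and its potential argument are a fixed-path version of the primal-dual method of Briest, Krysta and Vöcking [4].

The knapsack algorithm and its analysis for narrow items come from [2], where its fractional guarantee is also noted. Chekuri and Gamzu [5] later obtained the better ratio $2+\epsilon$ for a more general problem by iterative packing. Section 5 therefore contributes a short proof, not the best known ratio.

## 2 Preliminaries

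We use the following notation.

- An instance $I=(v,A,C,b)$ of a *packing integer program with choices* asks to maximize $v\cdot(Cx)$ subject to $Ax\le b$, $Cx\le \mathbf 1$ and $x\in\{0,1\}^n$. All data are non-negative. The rows of $C$ are the indicator vectors of a partition of the variables, with one row for each agent. An agent is *chosen* if one of its variables equals $1$. Only $v$ is private.
- The agents are partitioned into *parts* $N_1,\dots,N_k$ by a rule that does not depend on $v$. The pairwise-disjoint choices-consistent attributes of [2] define such a partition. The sub-instance $I_i$ retains only the agents of $N_i$ and their variables.
- $L$ and $L_i$ denote the optimal values of $I$ and $I_i$ when the variables may range over $[0,1]$. In particular, $L$ is at least the integral optimum of $I$.
- For a set $S$ of agents, $v(S)=\sum_{t\in S}v_t$.

All algorithms in this paper are deterministic and return feasible integral solutions. Ties are always broken in favor of the smallest index.

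**Definition 2.1.** An algorithm is *monotone* if every chosen agent remains chosen when its value increases and the rest of the input is unchanged.

The next result explains the interest in monotonicity. None of our proofs depends on it.

**Theorem 2.2.** ([11]) *A monotone algorithm becomes a truthful mechanism if every chosen agent pays the infimum of the values at which it would be chosen, and the other agents pay nothing.*

## 3 The Unification Theorem

In this section, we prove the main theorem. We first state what is required of the algorithm for each part.

**Definition 3.1.** Let $w_i>0$. An algorithm is *$w_i$-certified for part $i$* if, on every instance, it chooses only agents of $N_i$ and obtains value at least $L_i/w_i$.

---

**Algorithm 1** Select($I$)

**Input:** An instance $I$, algorithms $\mathcal M_1,\dots,\mathcal M_k$, and value-independent weights $w_1,\dots,w_k$

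**Output:** A solution of $I$

1. Compute $L_1,\dots,L_k$ by linear programming.
2. Let $j$ be the first index that maximizes $L_j/w_j$.
3. Return $\mathcal M_j(I)$.

---

**Theorem 3.2.** *If every $\mathcal M_i$ is monotone and $w_i$-certified for part $i$, then Select is monotone and obtains value at least $L/\sum_i w_i$.*

**Proof.** The output has value at least $s=L_j/w_j$. Since the constraints have non-negative coefficients, a fractional solution of $I$ splits into fractional solutions of $I_1,\dots,I_k$. Hence, by the choice of $j$,

$$L\;\le\;\sum_i L_i\;\le\; s\sum_i w_i .$$

For monotonicity, note that a chosen agent lies in $N_j$. Raising its value cannot decrease $L_j$ and does not affect any other $L_i$. So $j$ remains the first maximizer, and the monotone algorithm $\mathcal M_j$ still chooses the agent. ■

The theorem of Azar and Gamzu is a special case. Let $\mathrm{OPT}_i$ be the integral optimum of $I_i$, and let $g_i$ be the supremum of $L_i/\mathrm{OPT}_i$ over the instances of the problem at hand. Their algorithm MAX-Select is exactly Select with the weights $w_i=c_ig_i$.

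**Corollary 3.3.** ([2, Theorem 3.2]) *Suppose that every $\mathcal M_i$ is monotone, chooses only agents of $N_i$, and obtains value at least $\mathrm{OPT}_i/c_i$. Then MAX-Select is a monotone deterministic $\sum_i c_ig_i$-approximation algorithm.*

**Proof.** Since $\mathrm{OPT}_i/c_i\ge L_i/(c_ig_i)$, algorithm $\mathcal M_i$ is $c_ig_i$-certified. ■

Theorem 3.2 can give more than the corollary. For the narrow items of Section 5, the same factor $3$ enters [2] twice, once as $c_i$ and once as the bound on $g_i$. Here it enters once.

## 4 Bandwidth Allocation in Tree Networks

We are given a tree with $m$ edges of unit capacity, and a set of requests. Request $r$ has a path $P_r$, a demand $d_r\in(0,1]$, and a private value $v_r>0$. The goal is to choose a most valuable set of requests whose total demand on every edge is at most $1$. A fractional solution satisfies $0\le x_r\le 1$ for every $r$, and

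$$\sum_{r:\,e\in P_r}d_rx_r\le 1\qquad\text{for every edge } e. \tag{1}$$

We assume that every path contains an edge, since the other requests can be accepted outright.

Let $B$ be the smallest power of two with $B\ge 4\log_2(2m)$. Then $B\ge4$ and $m\le 2^{B/4}$. Demands above $1/B$ will be grouped by powers of two, and the remaining demands will form one more part.

**Comparable demands.** Suppose that all demands lie in $(\frac1{2K},\frac1K]$ for a positive integer $K$. We maintain $K$ *lanes*, each of which holds edge-disjoint requests. Their union is therefore feasible.

Root the tree at a fixed vertex. The *apex* of a request is the vertex of its path closest to the root. Its *top edges* are the one or two edges of the path incident to the apex. Two requests *conflict* if their paths share an edge.

---

**Algorithm 2** Evict

**Input:** Requests with demands in $(\frac1{2K},\frac1K]$

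**Output:** A feasible set $S$ of requests

1. Start with $K$ empty lanes.
2. For each request $r$, in order of non-increasing apex depth:
   - In every lane $h$, let $X_h$ be the set of requests that conflict with $r$.
   - Take the first lane $h$ that minimizes $v(X_h)$.
   - If $v_r\ge 2v(X_h)$, discard $X_h$ and admit $r$ to lane $h$. Otherwise, reject $r$.
3. Return the set $S$ of requests remaining in the lanes.

---

**Theorem 4.1.** *If all demands lie in $(\frac1{2K},\frac1K]$, then Evict is monotone and obtains at least $1/18$ of the fractional optimum.*

**Proof.** Let $H$ be the set of requests that are ever admitted. Each of them displaces at most half of its own value. Thus $v(H)-v(S)\le v(H)/2$, that is, $v(H)\le 2v(S)$.

Write $q\to r$ if $q$ is processed before $r$ and conflicts with it. In this case both apexes lie on the route from a shared edge to the root, and the apex of $r$ is no deeper than that of $q$. So $P_r$ climbs from the shared edge at least as far as the apex of $q$, and it contains a top edge of $q$.

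Let $x$ be a fractional solution. By (1), the variables of the requests through any one edge sum to at most $2K$. Since $q$ has at most two top edges,

$$\sum_{r:\,q\to r}x_r\le 4K\qquad\text{for every } q.$$

The cheapest lane costs no more than the average lane. Hence a rejected request $r$ satisfies $v_r\le\frac2K\sum_{q\in H:\,q\to r}v_q$, and

$$\sum_r x_rv_r\;\le\; v(H)+\frac2K\sum_{q\in H}v_q\sum_{r:\,q\to r}x_r\;\le\; 9v(H)\;\le\;18v(S).$$

For monotonicity, raise the value of some $t\in S$. We show by induction that every step is unchanged. The steps before $t$ do not involve $v_t$. When $t$ is processed, the same lane is cheapest, and $t$ is still admitted. At a later step, the costs $v(X_h)$ can only have increased, so a rejection remains a rejection. If the step was an admission to lane $h$, then $t\notin X_h$, because $t$ survived. The cost of that lane is thus unchanged, and the same admission takes place. ■

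**Narrow demands.** Now suppose that all demands are at most $1/B$. We maintain a price $y_e$ for every edge, and write $y(P)=\sum_{e\in P}y_e$.

---

**Algorithm 3** Price

**Input:** Requests with demands in $(0,1/B]$

**Output:** A feasible set $S$ of requests

1. Set $S=\emptyset$, and $y_e=1$ for every edge $e$.
2. While some request is outside $S$:
   - Pick the first $r\notin S$ that maximizes $v_r/(d_r\,y(P_r))$.
   - If $S\cup\{r\}$ is infeasible, return $S$.
   - Add $r$ to $S$, and multiply $y_e$ by $1+Bd_r$ for every $e\in P_r$.
3. Return $S$.

---

**Theorem 4.2.** *If all demands are at most $1/B$, then Price is monotone and obtains at least $1/4$ of the fractional optimum.*

**Proof.** Let $x$ be an optimal fractional solution, let $V$ be the value of the output, and let $\Delta=\sum_q x_qv_q-V$. We must show that $\Delta\le 3V$. We may assume that $\Delta>0$, so the algorithm stops at a request that does not fit.

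Consider an iteration that adds a request $r$. Let $S$ and $y$ be as at the start of this iteration, and put $Y=\sum_e y_e$ and $\lambda=v_r/(d_r\,y(P_r))$. By the choice of $r$ and by (1),

$$\Delta\;\le\;\sum_{q\notin S}x_qv_q\;\le\;\lambda\sum_q x_qd_q\,y(P_q)\;\le\;\lambda Y .$$

The iteration increases $Y$ by $Bd_r\,y(P_r)=Bv_r/\lambda\le Y\cdot Bv_r/\Delta$. Initially $Y=m$, so at the end $Y\le m\exp(BV/\Delta)$.

When the algorithm stops, some edge carries demand greater than $1-1/B\ge3/4$. Since $1+z\ge2^z$ for $z\in[0,1]$, the price of this edge is at least $2^{3B/4}\ge m\,2^{B/2}$. Comparing the two bounds gives $V/\Delta\ge(\ln 2)/2>1/3$.

For monotonicity, raise the value of a chosen request $t$. The new execution agrees with the old one until it picks $t$, and this happens no later than before. At that point $S$ is a subset of the set to which $t$ was originally added, so $t$ fits. ■

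**Combining the parts.** It remains to apply the unification theorem.

**Theorem 4.3.** *Bandwidth allocation in a tree with $m$ unit-capacity edges has a polynomial-time deterministic algorithm that is monotone in the values and has approximation ratio at most $18\log_2\log_2(2m)+58$.*

**Proof.** For each $K=1,2,4,\dots,B/2$, form a part from the requests with demands in $(\frac1{2K},\frac1K]$, and use Evict on it. Use Price on the part formed by the remaining requests. This partition does not depend on the values. By Theorems 4.1 and 4.2, the algorithms are monotone and are $18$-certified and $4$-certified, respectively. Theorem 3.2 gives the ratio $18\log_2B+4$, and $B<8\log_2(2m)$. All steps take polynomial time, as each price is a product of at most one rational factor per request. ■

## 5 Multiple Knapsack on Bipartite Graphs

We are given knapsacks of unit capacity and a set of items. Item $i$ has a size $s_i\in(0,1]$, a set $M_i$ of admissible knapsacks, and a private value $v_i>0$. The goal is to pack items of maximum total value into admissible knapsacks. A fractional solution consists of numbers $x_{ij}\ge0$, for $j\in M_i$, such that $\sum_j x_{ij}\le1$ for every item and $\sum_i s_ix_{ij}\le1$ for every knapsack.

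An item is *narrow* if $s_i\le1/2$, and *wide* otherwise. Algorithm Greedy scans the items in order of non-increasing density $v_i/s_i$. It places each item in the first admissible knapsack that has room for it, if there is one.

**Theorem 5.1.** *If the items are all narrow or all wide, then Greedy is monotone and obtains at least $1/3$ of the fractional optimum.*

**Proof.** Let $S_j$ be the final content of knapsack $j$, and let $S=\bigcup_jS_j$. When an item $i$ is rejected, every knapsack $j\in M_i$ is more than half full. For narrow items this holds because $i$ does not fit, and for wide items because the knapsack is not empty. The items already in the knapsack have density at least $v_i/s_i$, so $v_i\le 2s_i\,v(S_j)$. Therefore every fractional solution $x$ satisfies

$$\sum_{i}\sum_{j\in M_i}v_ix_{ij}\;\le\; v(S)+2\sum_j v(S_j)\sum_{i\notin S:\,j\in M_i}s_ix_{ij}\;\le\;3v(S).$$

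For monotonicity, note that raising the value of a packed item can only move it earlier in the scan. It then meets the same or an earlier state of the original execution, in which its former knapsack has room for it. ■

Applying Theorem 3.2 to the narrow and the wide items, with $w_1=w_2=3$, gives the following result.

**Theorem 5.2.** *Multiple knapsack on bipartite graphs with unit capacities has a polynomial-time deterministic $6$-approximation algorithm that is monotone in the values.*
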